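# THE LOCAL LIMIT THEOREM FOR INTEGER-VALUED U-STATISTICS UNDER A GENERIC SAMPLING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Every $U$-statistic whose kernel is integer-valued and has all moments is shown to be a polynomial in the sample size and finitely many "prime" $U$-statistics. For a generic sampling distribution, in the sense of Baire category, these obey a joint local limit theorem: their point probabilities are asymptotically a normal density times a congruence factor. The degree, rank and span of the kernel are unrestricted. For generic distributions this yields an approximation in total variation to the original statistic, a bound for its jumps, and the joint local law of all pattern counts of bounded length in a random permutation.

*Key words and phrases.* Local limit theorem, $U$-statistics, circle method, partition rank.

## 1. Introduction

Let $X_1,\dots,X_N$ be i.i.d. observations with distribution $P$ on a measurable space $\mathcal X$. We fix a probability measure $P_0$ and let $P$ range over the set $\mathcal P$ of distributions whose $P_0$-density is bounded away from $0$ and $\infty$. With the topology of $L^\infty(P_0)$, this is a Baire space.

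A *kernel of degree $m$* is a measurable real function on $\mathcal X^m$ with finite moments of all orders under $P_0^m$. For a symmetric kernel $h$, the $U$-statistic and its Hoeffding decomposition are

$$U_N(h)=\sum_{|I|=m}h(X_I)=EU_N(h)+\sum_{k=1}^m\binom{N-k}{m-k}\sum_{|I|=k}\psi_k(X_I).\tag{1.1}$$

Here $I\subset\{1,\dots,N\}$ and $\psi_k(x_1,\dots,x_k)=h(\delta_{x_1}-P,\dots,\delta_{x_k}-P,P,\dots,P)$, where a measure in place of an argument denotes integration. If $\psi_1\ne0$, then $U_N(h)$ is asymptotically normal on the scale $N^{m-1/2}$ [Hoeffding (1948)]. We ask what its distribution looks like at individual points when $h$ is integer-valued.

For $m=1$ the answer is the theorem of Gnedenko (1948). For $m=2$, Bickel, Götze and van Zwet (1986) obtained an Edgeworth expansion with remainder $o(N^{-1})$ that allows lattice kernels, under Cramér's condition on $\psi_1$ and an eigenvalue assumption on $\psi_2$. Their explanation was that the jumps are usually of order $N^{-3/2}$, the square of a binomial variable being exceptional. Bentkus, Götze and van Zwet (1997) and Bloznelis and Götze (2022) developed such expansions for symmetric statistics. Their remainders are larger than these jumps.

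Local theorems are available for functionals in stochastic geometry [Penrose and Peres (2011)] and for counts of connected subgraphs [Sah and Sawhney (2022)]. The latter authors also show that the theorem can fail for a disconnected subgraph. Small-scale probabilities for vectors of $U$-statistics are studied by Schein (2026).

The squared binomial illustrates the difficulty facing a theory for all kernels. A $U$-statistic may be a polynomial in others of various lower degrees, and it then need not be locally normal. Instead of excluding such kernels by a rank assumption, we shall extract their constituents and find the joint local law of these.

Call a kernel of degree $k\ge2$ *decomposable* if it is a.e. a finite sum of products $a(x_S)b(x_{S^c})$ of kernels, with $\emptyset\ne S\subsetneq\{1,\dots,k\}$. This means finite partition rank or, for symmetric kernels of degree two, finitely many nonzero eigenvalues. A kernel of degree one is called decomposable if it is a.e. constant. Kernels of equal degree are *free* if no nontrivial real linear combination of them is decomposable. Integer-valued symmetric kernels $h_1,\dots,h_s$ of degrees $d_1,\dots,d_s$ form a *prime system* if those of each degree are free. None of these notions depends on $P\in\mathcal P$.

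Let $\psi_{ik}$ be the Hoeffding kernels of $h_i$ under $P$, and put $g=(\psi_{11},\dots,\psi_{s1})$. We call $P$ *regular* for the system if

$$\text{for every }k\ge1,\text{ the kernels }\psi_{ik}\text{ with }d_i\ge k\text{ are free},\tag{1.2}$$

$$u\cdot g(X_1)\text{ is a.s. constant modulo }1\text{ only if }u_i=0\text{ whenever }d_i\ge2.\tag{1.3}$$

The covariance matrix $\Sigma$ of $g(X_1)$ is then nonsingular. Let $\gamma$ be the density of $N(0,\Sigma)$, and for $z\in\mathbb Z^s$ define

$$V_N=(U_N(h_i))_{i\le s},\qquad \sigma_i=N^{1/2}\binom{N-1}{d_i-1},\qquad \sigma=\prod_i\sigma_i,\qquad x(z)=\Big(\frac{z_i-EU_N(h_i)}{\sigma_i}\Big)_{i\le s}.$$

Limits in $Q$ will be taken along $Q=1!,2!,3!,\dots$.

**THEOREM 1.1.** *If $P$ is regular for a prime system, then*

$$\lim_{Q}\limsup_{N\to\infty}\sup_{z\in\mathbb Z^s}\Big|\sigma\Pr(V_N=z)-\gamma(x(z))\,Q^s\Pr(V_N\equiv z\bmod Q)\Big|=0.\tag{1.4}$$

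*Moreover, for every $A>0$ there is a $C$ such that for all $N\ge\max d_i$ and all $z$,*

$$\sigma\Pr(V_N=z)\le C(1+|x(z)|)^{-A}.\tag{1.5}$$

The next theorem brings every integer-valued kernel within reach of the first.

**THEOREM 1.2.** (i) *Given finitely many integer-valued symmetric kernels of degree at most $m$, there is a prime system with degrees at most $m$ such that each given kernel $h$ satisfies*

$$U_N(h)=F_h(N,V_N)\quad\text{a.s.}\tag{1.6}$$

*for all $N\ge m$ and $P\in\mathcal P$, where $F_h$ is a fixed polynomial with rational coefficients.*

(ii) *For every prime system, the regular distributions contain a dense $G_\delta$ subset of $\mathcal P$.*

(iii) *If $P_1$ is regular and $P\in\mathcal P$, then $(1-t)P+tP_1$ is regular for all but countably many $t\in[0,1]$.*

Let $Z_{N,Q}$ be the random point of $\mathbb Z^s$ with probabilities proportional to $\gamma(x(z))\Pr(V_N\equiv z\bmod Q)$. Define the *essential degree* of $h$ as the least $d$ such that $U_N(h)$ is a.s. a fixed polynomial in $N$ and $U$-statistics with integer-valued kernels of degree at most $d$.

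**COROLLARY 1.1.** *Let $h$ be any nonconstant integer-valued symmetric kernel, with essential degree $d$ and representation (1.6). For all $P$ in a dense $G_\delta$ subset of $\mathcal P$,*

$$\lim_Q\limsup_{N\to\infty}d_{TV}\big(U_N(h),F_h(N,Z_{N,Q})\big)=0,\tag{1.7}$$

$$\sup_y\Pr(U_N(h)=y)=O(N^{-d+1/2}).\tag{1.8}$$

For generic $P$, therefore, polynomial identities and congruences account in total variation for all departures from local normality. Jumps of larger order than $N^{-3/2}$ can then occur only for polynomials in ordinary sums.

Our results concern fixed kernels, give no rate in (1.4), and leave the irregular distributions untreated. Section 5 shows that (1.4) can fail for these.

Several ideas are borrowed. The scheme is the circle method of Birch (1962) and Schmidt (1985). Rewriting polynomials in terms of a system of high rank goes back to Schmidt; see also Green and Tao (2009) and Erman, Sam and Snowden (2019). The symmetrization is that of Götze (1979) and Bickel, Götze and van Zwet (1986). Sah and Sawhney (2022) also decouple to different orders at different frequencies. The particular difficulty here is that $U_N(h_i)$ fluctuates on $d_i$ scales, and each scale has to be analysed in the presence of rational phases of higher degree.

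We study the characteristic function (c.f.) of $V_N$ near rational points in Section 2 and elsewhere in Section 3, where Theorem 1.1 is proved. Section 4 contains the proofs of Theorem 1.2 and the corollary, and Section 5 gives examples. A correlation inequality and two algebraic lemmas are placed in the Appendix.

## 2. The c.f. near rational values of the argument

Write $e(x)=\exp(2\pi ix)$. An *integer statistic of degree $d$* is a sum of integer-valued measurable functions of at most $d$ observations each. It is *symmetric* if it has the form $\sum_{|I|\le d}p_{|I|}(X_I)$ with symmetric integer-valued $p_l$. We show that its residues are asymptotically independent of normalized sums.

**LEMMA 2.1.** *Fix $q$, $d$ and a real function $b$ with $Eb(X_1)=0$ and $Eb^2<\infty$. Uniformly over symmetric integer statistics $\Pi$ of degree $d$,*

$$E\,e(\Pi/q)\exp\Big\{iN^{-1/2}\sum_{l\le N}b(X_l)\Big\}=E\,e(\Pi/q)\,\exp\{-Eb^2/2\}+o(1).$$

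**PROOF.** By approximation in $L^2$ we may take $b$ bounded. Put $f=e(\Pi/q)$. We first prove, by induction on $d$, that for every $\rho\in(0,1)$ and $j=\lfloor\rho N\rfloor$,

$$N^{1/2}E\big|E(fb(X_N)\mid X_1,\dots,X_j)\big|\to0\quad\text{uniformly in }\Pi.\tag{2.1}$$

For $d=0$ the expression vanishes. Let $d\ge1$. For a symmetric function $K$ of $X_1,\dots,X_{j+1}$, define

$$\partial K=N^{1/2}E(Kb(X_{j+1})\mid X_1,\dots,X_j).$$

Let $G$ and $G_0$ be the conditional expectations of $f$ given the first $j+1$ and the first $j$ observations. We must show that $E|\partial G|\to0$.

Let $D_l$ subtract from a function its integral over $X_l$. By symmetry, a Hoeffding component of $f$ indexed by a given $l$-set has squared norm $w_l/\binom Nl$, with $\sum w_l=1$. Hence

$$E|G-G_0|^2=\sum_lw_l\binom j{l-1}\Big/\binom Nl\le\sum_lw_l\frac lN\Big(\frac j{N-1}\Big)^{l-1}=O(N^{-1}).\tag{2.2}$$

In the same way $E|D_1G_0|^2=O(N^{-1})$ and $E|D_1D_{j+1}G|^2=O(N^{-2})$. Thus any fixed bounded Lipschitz function $H$ of $(G_0,\partial G)$ satisfies $E|D_1H|^2=O(N^{-1})$. We claim that for such $H$,

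$$|E\,H\partial K|\le C\|K\|_2,\qquad E\,H\partial(G^q)\to0.\tag{2.3}$$

Let $H^{(l)}$ be $H$ evaluated at $X_1,\dots,X_{j+1}$ with $X_l$ omitted. Then

$$E\,H\partial K=\frac{N^{1/2}}{j+1}\,E\,K\sum_lb(X_l)H^{(l)}.$$

In a cross term of the second moment of this sum, $H^{(l)}$ and $H^{(l')}$ may be replaced by $D_{l'}H^{(l)}$ and $D_lH^{(l')}$. Each cross term is therefore $O(N^{-1})$ and the second moment is $O(N)$. This gives the first claim.

For the second, write $G^q$ as an expectation over $q$ independent copies of $(X_{j+2},\dots,X_N)$. The terms of $\Pi$ involving $d$ of the first $j+1$ observations occur $q$ times and disappear modulo $q$. So $G^q$ is a mixture of functions $e(\Pi'/q)$ with $\Pi'$ symmetric of degree $d-1$. By the induction hypothesis, for each $\lambda<1$ the conditional expectation of $\partial(G^q)$ given the first $\lfloor\lambda j\rfloor$ observations tends to zero in $L^1$. The function $H$ differs from its corresponding conditional expectation by $O((1-\lambda)^{1/2})+o(1)$ in $L^2$. Also $\|\partial(G^q)\|_2=O(1)$ by (2.2). Letting $\lambda\uparrow1$ proves the claim.

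By Taylor's formula and (2.2), $\partial(G^q)-qG_0^{q-1}\partial G\to0$ in $L^1$. Put $H_0=\overline{\partial G}/(1+|\partial G|)$ and use $H=\overline{G_0}^{\,q-1}H_0$ in (2.3). This gives

$$E\,|G_0|^{2q-2}\frac{|\partial G|^2}{1+|\partial G|}\to0,$$

and hence $E|\partial G|1_{\{|G_0|\ge\varepsilon\}}\to0$ for every $\varepsilon>0$.

Choose a smooth $\zeta:\mathbb C\to\mathbb C$ that vanishes for $|z|\le\varepsilon$ and satisfies $|\zeta(z)-z|\le2\varepsilon$. Another Taylor expansion shows that $E|\partial\zeta(G)|\to0$. The first part of (2.3), with $K=G-\zeta(G)$, now yields $\limsup E\,H_0\partial G\le2C\varepsilon$. As $\varepsilon$ is arbitrary, (2.1) follows.

Finally, let $S=N^{-1/2}\sum_{l\le j+1}b(X_l)$, let $S'$ be the same sum without its last term, and put $y(t)=Efe^{itS}$. By symmetry, $y'(t)=i(j+1)N^{-1/2}Efb(X_{j+1})e^{itS}$. For $0\le t\le1$ insert

$$e^{itS}=e^{itS'}+itN^{-1/2}b(X_{j+1})e^{itS}+O(N^{-1}).$$

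The first term contributes $o(1)$ by (2.1). By symmetry and the law of large numbers, the second contributes $-t\rho Eb^2\,y(t)+o(1)$. Hence $y(1)=y(0)\exp\{-\rho Eb^2/2\}+o(1)$. Let $\rho\uparrow1$. $\square$

## 3. The c.f. for the remaining values of the argument

In this section $P$ is regular, $m=\max d_i$ and $\phi_N(\theta)=E\,e(\theta\cdot(V_N-EV_N))$. We write $|v|$ for the maximum norm and $\|x\|$ for the distance from $x$ to $\mathbb Z$. Positive constants $c,C$ may depend on the kernels, on $P$ and on the exponent $A$ under discussion.

For a real function $\ell$ on $\mathcal X$ put

$$\omega(\ell)=E\sin^2\pi(\ell(X_1)-\ell(X_2)),\qquad\text{so that}\quad|E\,e(\ell(X_1))|^2=1-2\omega(\ell).$$

Let $\nu$ be the sum of a Poisson$(\tau/2)$ number of independent copies of $\delta_{X_1}-\delta_{X_2}$. Its c.f. is $E\,e(\ell(\nu))=\exp\{-\tau\omega(\ell)\}$. For a kernel $\Psi$ of degree $k$ and independent copies $\nu_j$ of $\nu$, define

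$$b_\tau(\Psi)=E\,e(\Psi(\nu_1,\dots,\nu_k)).$$

We shall often use a *replacement principle*: such an expectation does not decrease when one argument is replaced by an independent symmetric variable with a pointwise larger c.f. To see this, condition on the other arguments.

**LEMMA 3.1.** *Let $\theta=a/q+\beta$ with $a\in\mathbb Z^s$, and let $1\le k\le m$ and $1\le n\le N/k$. Put*

$$v_i=\beta_i\binom{N-k}{d_i-k}\ \ (d_i\ge k),\qquad\Psi=\sum_{d_i\ge k}v_i\psi_{ik},\qquad v^*=\max_{d_i>k}|v_i|,\qquad\tau=\frac n{16q^{3m}},$$

*an empty maximum being zero. For every integer $A\ge1$,*

$$|\phi_N(\theta)|^{2^{k-1}}\le Cb_\tau(q^m\Psi)+C(v^*n^{k/2}N^{-1/2})^A.\tag{3.1}$$

*The sum defining $\Psi$ may be restricted to $d_i=k$ if the factor $N^{-1/2}$ is deleted.*

**PROOF.** Choose disjoint blocks $I_1,\dots,I_k$ of $n$ indices and an independent copy $(Y_l)$ of the sample. Let $\Delta_j$ subtract from a function its value when $X_l$ is replaced by $Y_l$ for all $l\in I_j$. Repeated use of the Cauchy–Schwarz inequality gives

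$$|\phi_N(\theta)|^{2^{k-1}}\le|E\,e(\Delta_1\cdots\Delta_{k-1}\,\theta\cdot V_N)|.$$

Condition on all variables except $X_l$, $l\in I_k$. By (1.1), the phase is then a constant plus

$$\Pi/q+\sum_{l\in I_k}L(X_l)+R.$$

Here $\Pi$ is an integer statistic of degree $m$, and $L=\Psi(\nu_1',\dots,\nu_{k-1}',\cdot)$ with $\nu_j'=\sum_{l\in I_j}(\delta_{X_l}-\delta_{Y_l})$. The remainder $R$ collects the differenced Hoeffding terms of $\beta\cdot V_N$ of order greater than $k$ whose index sets meet all $k$ blocks.

For any family $\mathcal I$ of $l$-sets and $p\ge2$,

$$\Big\|\sum_{I\in\mathcal I}\psi_{il}(X_I)\Big\|_p\le C_{p,l}|\mathcal I|^{1/2}\|\psi_{il}\|_p.\tag{3.2}$$

This follows by induction on $l$, on grouping terms by their largest index and using Burkholder's bound $\|\sum\xi_j\|_p^2\le C_p\sum\|\xi_j\|_p^2$ for martingale differences. At most $n^kN^{l-k}$ sets of size $l$ meet all blocks, and their coefficients are $O(v^*N^{k-l})$. Hence $\|R\|_{2A}\le Cv^*n^{k/2}N^{-1/2}$.

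Apply Lemma A.1 conditionally and take expectations. This gives (3.1) with $E\exp\{-\tau\omega(q^mL)\}$ in place of $b_\tau$. Each $\nu_j'$ has c.f. $(1-2\omega)^n\le e^{-\tau\omega}$, so the replacement principle yields (3.1). For the last assertion, move the terms of order $k$ with $d_i>k$ into $R$. $\square$

**LEMMA 3.2.** *Let $\psi_1,\dots,\psi_t$ be free kernels of degree $k\ge2$, and let $\Psi=\sum v_j\psi_j$ with $v\ne0$. For every $A>0$ and all $\tau\ge1$,*

$$b_\tau(\Psi)\le C(|v|\tau^{k/2})^{-A}+C(|v|\tau^{(k-1)/2})^A.\tag{3.3}$$

*If the kernels are integer-valued, then for each $i$ and all $\tau\ge D\ge1$,*

$$b_\tau(\Psi)\le CD^{-A}+C\max_{1\le q\le D}\exp\{-c\tau\|qv_i\|^2\}.\tag{3.4}$$

**PROOF.** Take independent samples $\xi_j=(X_{j0},\dots,X_{jM})$ from $P$, for $j\le k$, and put $\mu_{jl}=\delta_{X_{jl}}-\delta_{X_{j0}}$. Let $T_i$ be the multilinear form on $(\mathbb R^M)^k$ with coefficients $\psi_i(\mu_{1l_1},\dots,\mu_{kl_k})$. For any fixed event $\mathcal E$ of positive probability determined by these samples, we claim that

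$$b_\tau(\Psi)\le\sup_{\mathcal E}E_Z\,e\Big(\sum_iv_iT_i(Z_1,\dots,Z_k)\Big).\tag{3.5}$$

Here the coordinates of the $Z_j$ are i.i.d. integer variables with $E\,e(yZ)=\exp\{-c\tau\sin^2\pi y\}$.

Indeed, for an event $\mathcal G$ determined by $\xi_j$,

$$\omega(\ell)\ge\frac{\Pr(\mathcal G)}M\,E\Big(\sum_l\sin^2\pi\ell(\mu_{jl})\Bigm|\mathcal G\Big).$$

If $\Pr(\mathcal G)\ge cM$, Jensen's inequality therefore allows us to replace $\nu_j$ by $\sum_lZ_{jl}\mu_{jl}$, with $\xi_j$ conditioned on $\mathcal G$. Do this for $j=1,\dots,k$ in turn. Given the earlier samples, use

$$\mathcal G=\{\xi_j:\Pr(\mathcal E\mid\xi_1,\dots,\xi_j)\ge2^{-j}\Pr(\mathcal E)\}.$$

By induction this has probability at least $2^{-j}\Pr(\mathcal E)$. After the last step $\mathcal E$ holds, which proves (3.5).

Fix $i$ and a large $r$. By Lemma A.3, for some $M$ there exist, with positive probability, $M\times r$ matrices $H_1,\dots,H_k$ such that

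$$T_j(H_1z_1,\dots,H_kz_k)=1_{\{j=i\}}\sum_{l\le r}z_{1l}\cdots z_{kl},\qquad j\le t.\tag{3.6}$$

To prove (3.3), take $i$ with $|v_i|=|v|$. Let $\mathcal E$ be the event that (3.6) can be satisfied with all $T_j$ and $H_j$ bounded by a large constant. For $|y|\le1/2$, the c.f. of $Z_j$ at $y$ is at most the normal c.f. $\exp\{-4c\tau\sum y_l^2\}$. The coefficient vector of $Z_j$ in (3.5) has all its $L^p$ norms of order $O(|v|\tau^{(k-1)/2})$. By Markov's inequality we may thus replace the $Z_j$ successively by normal vectors, at the cost of the second term in (3.3).

Since $|H_j^{\mathsf T}y|\le C|y|$, these normal vectors may in turn be replaced by $c\tau^{1/2}H_j\Gamma_j$, with $\Gamma_j$ standard normal in $\mathbb R^r$. By (3.6) we are left with the $r$th power of

$$E\exp\{-cv_i^2\tau^k(\Gamma_{11}\cdots\Gamma_{k-1,1})^2\}\le C(|v|\tau^{k/2})^{-1/2},$$

where we used $\exp(-x^2)\le|x|^{-1/2}$. Take $r\ge2A$, noting that (3.3) is trivial when $|v|\tau^{k/2}\le1$.

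For (3.4) we may assume $D$ large. The $T_j$ have integer coefficients, so we can let $\mathcal E$ specify them exactly. The $H_j$ may be taken rational. Clearing denominators multiplies the right side of (3.6) by a positive integer $\lambda$. For an integer matrix $H$ we have $\sum_l\sin^2\pi(H^{\mathsf T}y)_l\le C\sum_l\sin^2\pi y_l$. The replacement principle therefore gives

$$b_\tau(\Psi)\le\{E\,e(\lambda v_iZ_1'\cdots Z_k')\}^r,$$

with independent scalar $Z_j'$ of the same type as before and a smaller $c$.

For $j<k$, reduce the parameter $c\tau$ of $Z_j'$ to $D^{1/k}$, which enlarges its c.f. Outside an event of probability $O(D^{-1/(2k)})$, we then have $1\le|Z_j'|\le D^{1/k}$ for all $j<k$. In that case $q=\lambda|Z_1'\cdots Z_{k-1}'|$ lies between $1$ and $D$. Integrate out $Z_k'$ and take $r\ge2kA$. $\square$

We now descend through the orders of the Hoeffding decomposition. It is essential that the exponent $B$ below does not depend on $A$.

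**LEMMA 3.3.** *There are $B,\delta>0$, depending only on $m$ and $s$, with the following property. For every $A$ there is a $C$ such that, if $1\le D\le N^\delta$, $\theta\in[0,1]^s$ and $|\phi_N(\theta)|>CD^{-A}$, then*

$$\theta_i=\frac{a_i}q+u_i\Big/\binom{N-1}{d_i-1},\qquad q\le D^B,\quad|u|\le D^B,\quad N\omega(q^mu\cdot g)\le D^B\tag{3.7}$$

*for some $a\in\mathbb Z^s$, $q\in\mathbb N$ and $u\in\mathbb R^s$.*

**PROOF.** By increasing $C$ we may assume that $D$ exceeds any given constant. The letter $B$ stands for finitely many successive exponents depending only on $m$ and $s$, and $\delta$ is small in terms of these. Lemmas 3.1 and 3.2 are used with an exponent greater than $2^mA$.

We prove by downward induction on $k$ that $\theta=a/q+\beta$ with

$$q\le D^B,\qquad|\beta_i|\le D^BN^{-d_i+(k+1)/2}\ \ (d_i>k),\qquad a_i=0\ \ (d_i\le k).\tag{3.8}$$

For $k=m$ take $q=1$. Assume (3.8) for some $k\ge2$. Then $v^*\le D^BN^{-1/2}$.

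First use the last assertion of Lemma 3.1 with $n=\lfloor N^{1/(2m)}\rfloor$. We have $v^*n^{k/2}\le D^{-1}$ and $\tau\ge N^{1/(2m)}D^{-B}\ge D$. When $d_i=k$, the difference $h_i-\psi_{ik}$ is a sum of functions that omit a variable, so it does not affect $b_\tau$. Thus (3.4) applies.

In view of the lower bound on $|\phi_N(\theta)|$, for each $i$ with $d_i=k$ there is a $q_i\le D$ such that $\tau\|q_iq^m\theta_i\|^2\le D$. Replace $q$ by $q^m\prod q_i$. Use these rational approximations for $d_i=k$ and keep the old ones for $d_i>k$. The new vector $v=(v_i)_{d_i\ge k}$ satisfies $|v|\le N^{-1/(5m)}$.

If $v\ne0$, now choose

$$n=\big\lceil16q^{3m}\{D/(q^m|v|)\}^{2/k}\big\rceil.$$

Then

$$\tau\ge D^4,\qquad D\le q^m|v|\tau^{k/2}\le2^mD,\qquad|v|n^{k/2}N^{-1/2}\le D^{-1}.$$

If $n\le N/k$, then (3.1) and (3.3) contradict the lower bound on $|\phi_N(\theta)|$. So $n>N/k$, which implies $|v|\le D^BN^{-k/2}$. This is (3.8) for $k-1$.

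For $k=1$, (3.8) gives $|u|\le D^{B_1}$ for an exponent $B_1$ of the same kind. Apply (3.1) with $n=\lfloor ND^{-2B_1-2}\rfloor$. Here $v^*(n/N)^{1/2}\le D^{-1}$ and $b_\tau(q^m\Psi)=\exp\{-\tau\omega(q^mu\cdot g)\}$. It follows that $\tau\omega(q^mu\cdot g)\le D$, which completes (3.7). $\square$

**PROOF OF THEOREM 1.1.** The function $w\mapsto\omega(w\cdot g)^{1/2}$ is even and subadditive. Since $\Sigma$ is nonsingular, it is at least $c|w|$ near the origin. So within any cube of small fixed side, the points $w=q^mu$ allowed by (3.7) form a set of diameter $O(D^{B/2}N^{-1/2})$. Consequently the points (3.7) are covered, modulo $\mathbb Z^s$, by $O(D^{B'})$ boxes with sides $1/\sigma_i$, where $B'$ depends only on $m$ and $s$.

Let $\phi_N^*(\theta)$ be the supremum of $|\phi_N(\theta')|$ over $|\theta_i'-\theta_i|\le1/\sigma_i$, $i\le s$. For $D\le N^\delta$, the subset of $[0,1]^s$ where $\phi_N^*>CD^{-A}$ has measure $O(D^{B'}/\sigma)$. Choose $A>2B'$ so large that $\sigma N^{-\delta A/2}\to0$. Summing over dyadic $D$ gives

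$$\sigma\int_{[0,1]^s}\phi_N^*(\theta)^{1/2}\,d\theta\le C.\tag{3.9}$$

Put $W=x(V_N)$, whose moments are bounded by (3.2). Let $\kappa\ge0$ be a Schwartz function with $\kappa(0)=1$ and Fourier transform supported in $[-1,1]^s$. Then

$$\Pr(V_N=z)=\int_{[0,1]^s}E\big[e(\theta\cdot(V_N-z))\,\kappa(W-x(z))\big]\,d\theta.$$

The integrand is bounded in modulus by $C\phi_N^*(\theta)$, and also by $E\kappa(W-x(z))\le C(1+|x(z)|)^{-2A}$. The geometric mean of these bounds, together with (3.9), gives (1.5).

Next consider the zeros of $w\mapsto\omega(w\cdot g)$. By (1.3), they are supported on the coordinates with $d_i=1$. The differences of the values of $(h_i)_{d_i=1}$ generate an integer lattice of full rank. All zeros therefore lie in $q_0^{-1}\mathbb Z^s$ for some fixed $q_0$.

Fix $\eta>0$. If $|\phi_N(\theta)|>\eta$ and $N$ is large, then (3.7) holds with a fixed $D$. By compactness, $q^mu$ is within $o(1)$ of a zero. By the lower bound near the origin, it is then within $O(N^{-1/2})$ of that zero. Hence, for all sufficiently large factorials $Q$ and all large $K$ and $N$, the set $\{|\phi_N|>\eta\}$ lies in the disjoint boxes

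$$\theta_i=\frac{a_i}Q+\frac{t_i}{2\pi\sigma_i},\qquad a\in(\mathbb Z/Q\mathbb Z)^s,\quad|t|\le K.$$

In the inversion formula for $\sigma\Pr(V_N=z)$, the complement of these boxes contributes at most $C\eta^{1/2}$, by (3.9). Since $W-N^{-1/2}\sum g(X_l)\to0$ in $L^2$, Lemma 2.1 and dominated convergence show that the boxes contribute

$$\sum_aE\,e(a\cdot(V_N-z)/Q)\;(2\pi)^{-s}\int_{|t|\le K}e^{-t^{\mathsf T}\Sigma t/2-it\cdot x(z)}\,dt+o(1),$$

uniformly in $z$. The sum over $a$ equals $Q^s\Pr(V_N\equiv z\bmod Q)$. On letting $K\to\infty$, we see that the limit superior in (1.4) is at most $C\eta^{1/2}$ for all large factorials $Q$. $\square$

## 4. The primality and regularity assumptions

**PROOF OF THEOREM 1.2(i).** We treat the degrees $k=m,\dots,2$ in turn. Retain a maximal free subfamily of the current kernels of degree $k$. By Lemma A.3(iii), every other kernel of that degree is a rational combination of the retained ones and of products $\prod_ja_j(x_{S_j})$. In such a product the $S_j$ partition $\{1,\dots,k\}$ into at least two sets, and the $a_j$ are integer-valued kernels.

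Sum such a product over all $k$-tuples of distinct observations. The result is $\prod_jU_N(\tilde a_j)$ minus the terms in which different factors share an index, where $\tilde a_j$ is the sum of $a_j$ over all permutations of its arguments. Grouped by their pattern of coincidences, the subtracted terms form $U$-statistics of degree less than $k$. Their kernels are integer-valued and have all moments by Hölder's inequality. Add these kernels and the $\tilde a_j$ to the family, and proceed to degree $k-1$.

At degree one, again retain a maximal free subfamily. An affine subspace spanned by integer points is rational, so the other kernels are rational combinations of the retained ones and the constant $1$. The constant contributes $N$. Substituting backwards gives (1.6). $\square$

**PROOF OF THEOREM 1.2(ii).** Let $\mathcal V$ be the space of signed measures with bounded $P_0$-density. Fix $i$ and $k\le d_i$, and put $J=\{j\ne i:k\le d_j\le d_i\}$. Let $h_j^P$ be the kernel of degree $k$ obtained by integrating $d_j-k$ arguments of $h_j$ against $P$. It differs from $\psi_{jk}$ by a decomposable kernel.

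Suppose that finitely many "old" elements of $\mathcal V$ are given. If $d_i\ge2$, let a kernel $a$ of degree one be given too, and otherwise put $a=0$. We claim:

$(*)$ *Every nonempty open subset of $\mathcal P$ contains a $P$ for which there are $\mu_1,\dots,\mu_k\in\mathcal V$ of total mass zero with*

$$h_i^P(\mu_1,\dots,\mu_k)=1,\qquad h_j^P(\mu_1,\dots,\mu_k)=0\ \ (j\in J),\qquad a(\mu_1)=0,$$

*and such that $h_j^P$, $j\in J\cup\{i\}$, vanishes whenever some but not all of the $\mu$'s are replaced by old elements.*

If this fails, Lemma A.2 applies with $d=d_i$, with $f_0=h_i^P(\mu_1,\dots,\mu_k)$, and with the expressions required to vanish as $f_1,\dots,f_n$. These are homogeneous in $P$, so we may take for $O$ the cone over the open set. The lemma shows that $h_i$, minus a combination of the other $h_j$ of degree $d_i$, is decomposable. This contradicts primality and proves $(*)$.

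Let $k\ge2$, $r\ge1$ and $\varepsilon>0$. Consider the set of $P$ for which some $\mu_{jl}\in\mathcal V$ bring the array (A.3) of $h_i^P$ within $\varepsilon$ of $I_r$, and the arrays of $h_j^P$, $j\in J$, within $\varepsilon$ of zero. With strict inequalities this set is open. It is also dense: apply $(*)$ $r$ times, each time in a neighbourhood so small that the inequalities already obtained persist. For $k=1$ use the same construction with $r=1$ and a measure of mass zero.

Intersect these sets over all $i$, $k$, $r$ and rational $\varepsilon$, and let $P$ belong to the intersection. Given a nontrivial combination $\sum c_jh_j^P$, choose $i$ of largest degree with $c_i\ne0$. For $k\ge2$ the combination has arrays arbitrarily close to $c_iI_r$ for every $r$, so it is not decomposable by Lemma A.3(i). For $k=1$ it has a nonzero integral against a measure of mass zero, so it is not constant. Thus (1.2) holds on a dense $G_\delta$.

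We turn to (1.3) and take $k=1$. The map $y\mapsto(h_j(y,\cdot))_j$ takes values a.e. in a separable Hilbert space. Let $\mathcal X_0$ be the set of $y$ mapped into the support of its distribution, a set of full measure. The vector $h^P(y)=(h_j^P(y))_j$ depends continuously on the image of $y$ and polynomially on $P$. Hence, if $u\cdot h^P$ is a.e. constant modulo $1$, it is constant modulo $1$ on all of $\mathcal X_0$.

For $d_i\ge2$ and $K\in\mathbb N$, let $\mathcal C_{iK}$ be the set of $P$ for which this happens for some $u$ with

$$|u|\le K,\qquad|u_i|\ge1/K,\qquad u_j=0\ \text{ when }d_j>d_i.$$

These sets are closed, and they cover all failures of (1.3). It remains to show that they have empty interior.

Otherwise, the interior of some $\mathcal C_{iK}$ contains a $P_1$ satisfying (1.2). Choose $y_0,\dots,y_s\in\mathcal X_0$ so that the matrix

$$M(P)=\big(h_j^P(y_l)-h_j^P(y_0)\big)_{l,j=1}^s\tag{4.1}$$

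is invertible at $P_1$. For $P$ near $P_1$, an admissible $u$ has the form $u(P)=M(P)^{-1}n$ for one of finitely many $n\in\mathbb Z^s$. The set of $P$ served by a given $n$ is relatively closed, so a single $n$ serves on some ball.

On that ball, $u(P)\cdot(h^P(y)-h^P(y_0))$ is an integer that depends continuously on $P$. It therefore equals a kernel $a(y)$ not depending on $P$. Apply $(*)$ with this $a$ and this ball. Integration against $\mu_1$ gives $u_i(P)=0$, a contradiction. $\square$

**PROOF OF THEOREM 1.2(iii).** Write $P(t)=(1-t)P+tP_1$. Choose the matrix (4.1) invertible at $P_1$. It is then invertible at $P(t)$ for all but finitely many $t$, which gives (1.2) for $k=1$.

Let $k\ge2$ and fix $r$. For each $i$ with $d_i\ge k$, Lemma A.3(ii) provides measures in $\mathcal V$ that isolate $h_i^{P_1}$ among the $h_j^{P_1}$, $d_j\ge k$. Let $T_{ij}(t)$ be the array of $h_j^{P(t)}$ on these measures. It is polynomial in $t$.

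Consider the complex $t$ for which some complex $c\ne0$ makes all the arrays $\sum_jc_jT_{ij}(t)$ singular. They form an algebraic set, because projection along a projective space preserves algebraic sets. This set omits $t=1$, so it is finite. Outside the union of these sets over $r$ and $k$, Lemma A.3(i) gives (1.2) for $k\ge2$.

Suppose that (1.3) fails for uncountably many $t$. Then for a single $n\in\mathbb Z^s$ it fails with $u(t)=M(P(t))^{-1}n$ for uncountably many $t$. For each $y\in\mathcal X_0$, the rational function

$$t\mapsto u(t)\cdot\big(h^{P(t)}(y)-h^{P(t)}(y_0)\big)$$

takes integer values uncountably often, so it is constant. As $P_1$ is regular, $u(1)$ is supported on the coordinates of degree one. These columns of $M$ do not depend on $t$, and hence $u(t)=u(1)$. So $u(t)$ does not violate (1.3), a contradiction. $\square$

**PROOF OF COROLLARY 1.1.** Let $P$ be regular. For fixed $Q$, Riemann sums over each residue class show that

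$$\sigma^{-1}\gamma(x(z))\,Q^s\Pr(V_N\equiv z\bmod Q)$$

has total mass tending to one. Its mass on $|x(z)|>K$ tends to $\int_{|x|>K}\gamma$. Sum (1.4) over the $O(K^s\sigma)$ points with $|x(z)|\le K$ and let $K\to\infty$. This gives $\lim_Q\limsup_Nd_{TV}(V_N,Z_{N,Q})=0$, and hence (1.7).

The polynomial $F_h$ involves some $z_i$ with $d_i\ge d$. Let $G(N,z)$ be a nonzero coefficient of a positive power of $z_i$. Let $G_0(y)$ be the coefficient of the highest power of $N$ in $G(N,N^{d_1}y_1,\dots,N^{d_s}y_s)$. The map $P\mapsto y(P)=(E_Ph_j/d_j!)_j$ has surjective derivative at a regular $P$, since $\Sigma$ is nonsingular there. So the polynomial $P\mapsto G_0(y(P))$ is nonzero on a dense open set.

For regular $P$ in this set, (3.2) and Markov's inequality give $\Pr(G(N,V_N)=0)=O(N^{-A})$ for every $A$. When the coordinates other than $z_i$ are fixed and $G\ne0$, the equation $F_h=y$ has at most $\deg F_h$ solutions $z_i$. Summing (1.5) over the other coordinates gives $O(1/\sigma_i)$, which proves (1.8). $\square$

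## 5. Examples

*Permutation patterns.* Let $P_0$ be uniform on $[0,1]^2$. A sample from $P\in\mathcal P$ determines a permutation through the ranks of its two coordinates. The number of occurrences of a pattern of length $k$ is a $U$-statistic of degree $k$. The algebra of these counts was described by Vargas (2014), and the dimension of the set of limiting pattern densities by Garbe, Král', Malekshahian and Penaguião (2025). We obtain a description at the level of single integers.

**COROLLARY 5.1.** *For every $m\ge2$ there is a set $\Lambda$ of patterns of lengths $2,\dots,m$ such that all pattern counts of length at most $m$ are rational polynomials in $N$ and the counts of $\Lambda$. For $P$ in a dense $G_\delta$ subset of $\mathcal P$, the counts of $\Lambda$ jointly satisfy (1.4) and (1.5).*

**PROOF.** In each length choose a maximal free family of pattern indicators. The relations given by Lemma A.3(iii) involve sections at finitely many fixed points. Restrict all variables to a small square that avoids the horizontal and vertical lines through these points. There each section depends only on the ranks of its arguments. Every configuration of ranks occurs in the small square with positive probability, so the relation is an identity between functions of ranks.

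The kernels added in the proof of Theorem 1.2(i) are thus combinations of shorter pattern indicators, and no others are needed. Now apply Theorems 1.2(ii) and 1.1. $\square$

We make no claim for the uniform distribution itself, under which many combinations of counts are degenerate [Janson, Nakamura and Zeilberger (2015)].

*The sign and Wilcoxon statistics.* Regularity can also be checked directly. Let $P=P_0$ have an everywhere positive density on $\mathbb R$, and put $h_1(x)=1_{\{x>0\}}$ and $h_2(x,y)=1_{\{x+y>0\}}$. Then $U_N(h_1)$ is the sign statistic and $U_N(h_1)+U_N(h_2)$ is the signed rank statistic.

For $l=1,\dots,r$ choose

$$x_l\in(3l+1,3l+2),\qquad x_l'\in(3l-1,3l),\qquad-y_l\in(3l,3l+1),\qquad y_l'>0.$$

On the measures $\delta_{x_l}-\delta_{x_l'}$ and $\delta_{y_l}-\delta_{y_l'}$, the array of $h_2$ is $I_r$. So the system is prime. The function $\psi_{21}$ is continuous and strictly increasing, and it follows that $P$ is regular.

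We may take $\lambda=1$ in the proof of (3.4). If $\theta_2$ has exact denominator $q'>1$, that proof and Lemma 3.1 with $q=1$ give $\limsup|\phi_N(\theta)|^2\le C(q')^{-r}$ for every $r$. If $\theta_2$ is an integer and $\theta_1$ is not, then $\phi_N(\theta)\to0$ because $U_N(h_1)$ is binomial. The congruence factor therefore tends to one, and $\sigma\Pr(V_N=z)-\gamma(x(z))\to0$ uniformly in $z$.

The congruence factor is needed in general. The kernel $3h_2(x,y)+2h_1(x)h_1(y)$ has span one. Its $U$-statistic is congruent modulo $3$ to $U_N(h_1)(U_N(h_1)-1)$, and so is never congruent to $1$.

Regularity cannot be dropped either. Attach independent fair signs $\epsilon_l$ to the observations, and use the kernel $\epsilon\epsilon'h_2(x,y)+K(\epsilon+\epsilon')$ with a large integer $K$. This is a prime system satisfying (1.2). Its $U$-statistic differs from a multiple of $K(N-1)$ by a variable with second moment at most $N^2/2$. Hence $|\phi_N|$ stays near one at $\theta=1/(K(N-1))$, whereas (1.4) would force it to zero.

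## APPENDIX

The first lemma uses the degree-lowering idea of Bourgain (2005). We organize it by repeated doubling, to obtain the polynomial dependence on $q$ needed in Lemma 3.3.

**LEMMA A.1.** *Let $\Pi$ be an integer statistic of degree $m$ in $X_1,\dots,X_n$, let $\ell$ be a real measurable function, and let $R$ be a sum of kernels in at most $m$ of these variables each. For every integer $A\ge1$,*

$$\Big|E\,e\Big(\Pi/q+\sum_l\ell(X_l)+R\Big)\Big|\le C\exp\Big\{-\frac{n\,\omega(q^m\ell)}{16q^{3m}}\Big\}+C\|R\|_{2A}^A,$$

*where $C$ depends only on $m$ and $A$.*

**PROOF.** Let $F$ be a real function on $\{0,1\}^n$ with the uniform distribution. We first show that

$$|E\,e(F)|^q\le E\,|E_J\,e(F_1+\dots+F_q)|.\tag{A.1}$$

Here $J$ is a random set containing each coordinate independently, with a common probability at least $q^{-2}$. Each $F_j$ is obtained from $F$ by fixing the coordinates outside $J$ at random values, and $E_J$ averages over the coordinates in $J$.

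The case $q=1$ is trivial. Let $G$ and $G'$ be functions of the coordinates in $J$ and $J'\supset J$. With independent arguments $z$ and $z'$,

$$|E\,e(G)|\,|E\,e(G')|=|E\,e(G(z)+G'(z'))|.$$

Condition on $J''=\{l\in J:z_l=z_l'\}$ and on all values outside $J''$. The common values on $J''$ remain uniform, and $J''$ retains each element of $J$ independently with probability $1/2$. Take $G=F_1+\dots+F_q$. The choice $G'=F$ carries (A.1) from $q$ to $q+1$. After Jensen's inequality, the choice $G'=G$ carries it from $q$ to $2q$. Every $q$ is reached in at most $2\log_2q$ steps, which proves (A.1).

Now let $F=\Pi/q+\xi\cdot z$, where $\Pi$ is a multilinear polynomial with integer coefficients and degree at most $d$. The $F_j$ share the terms of $\Pi$ of degree $d$. Modulo $1$ and a constant, their sum is therefore $\Pi'/q+q\xi\cdot z$ with $\deg\Pi'<d$. Applying (A.1) $m$ times gives

$$|E\,e(F)|^{q^m}\le\prod_l\big\{1-q^{-2m}(1-|\cos\pi q^m\xi_l|)\big\}\le\exp\Big\{-\tfrac12q^{-2m}\sum_l\sin^2\pi q^m\xi_l\Big\}.$$

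Generate each $X_l$ by choosing between two independent observations with a fair coin, and condition on the pairs. Apply the last bound, then average over the pairs using $e^{-x}\le1-x/2$ on $[0,1]$. For $f=e(\Pi/q+\sum\ell(X_l))$ we obtain

$$|Ef|\le e^{-\alpha n},\qquad\alpha=q^{-3m}\omega(q^m\ell)/4.$$

The same bound applied conditionally gives $|E(f\mid X_J)|\le e^{-\alpha(n-|J|)}$. Square this and average over all subsets $J$. The Hoeffding components of $f$ then satisfy

$$\sum_I2^{-|I|}E|f_I|^2\le\Big(\frac{1+e^{-2\alpha}}2\Big)^n\le e^{-\alpha n/2}.\tag{A.2}$$

Since $R^j$ has no components of order above $mj$, it follows that $|EfR^j|\le2^{mj/2}e^{-\alpha n/4}\|R^j\|_2$. We may assume $\|R\|_{2A}\le1$. Expanding $e(R)$ to order $A-1$ finishes the proof. $\square$

The next two lemmas are versions, adapted to measurable kernels, of the principle that forms of high rank restrict to any prescribed forms [Kazhdan and Ziegler (2020)]. Differentiating at a generic point to produce a decomposition is an idea found in Schmidt (1985) and Cohen and Moshkovitz (2023).

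Let $\mathcal V_0,\dots,\mathcal V_k$ be vector spaces over $\mathbb K=\mathbb Q$ or $\mathbb R$. For $p\in\mathcal V_0$ and $x_j\in\mathcal V_j$ consider functions

$$f_l(p,x)=A_l\big(p,\dots,p,(x_j)_{j\in S_l}\big),\qquad l=0,\dots,n,$$

where $A_l$ is multilinear and $\emptyset\ne S_l\subset\{1,\dots,k\}$. Assume that $A_0,\dots,A_t$ have $d$ arguments, have $S_l=\{1,\dots,k\}$, and are symmetric in their first $d-k$ arguments. Assume that the other $A_l$ have fewer than $d$ arguments. A *section* is a form obtained from an $A_l$ by fixing a proper, possibly empty, subset of its arguments. Let $O\subset\mathcal V_0$ be nonempty and meet each finite-dimensional subspace in an open set.

**LEMMA A.2.** *Suppose that $f_0=0$ whenever $p\in O$ and $f_1=\dots=f_n=0$. Then $A_0$ is a $\mathbb K$-linear combination of $A_1,\dots,A_t$ and of products of two or more sections whose variables partition the $d$ arguments.*

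**PROOF.** The $f_l$ with $l\ge1$ and $\max S_l=j$ define a linear map $L_j$ of $x_j$, depending on $p,x_1,\dots,x_{j-1}$. Among the solutions of $L_1x_1=\dots=L_kx_k=0$ with $p\in O$, choose $(p^\circ,x^\circ)$ so that the vector of ranks $(\rho_1,\dots,\rho_k)$ is lexicographically maximal. At this point choose $\rho_j$ components of $L_j$, forming a map $L_j'$, and a $\rho_j$-dimensional subspace $W_j\subset\mathcal V_j$ on which $L_j'$ is invertible.

Given arguments $\xi_1,\dots,\xi_d$ for $A_0$ and small $\varepsilon\in\mathbb K^d$, set

$$p=p^\circ+\sum_{l\le d-k}\varepsilon_l\xi_l,\qquad x_j=x_j^\circ+\varepsilon_{d-k+j}\xi_{d-k+j}+w_j.$$

Determine $w_j\in W_j$ successively by $L_j'x_j=0$. Then $w=(w_j)$ is a rational function of $\varepsilon$ that is regular and zero at the origin.

We claim that $L_j$ has rank $\rho_j$ and $L_jx_j=0$ for every $j$. If this holds for the indices before $j$, then $(p,x_1,\dots,x_{j-1},0,\dots,0)$ is a solution. By maximality, $L_j$ has rank at most $\rho_j$. Its components are then spanned by those of $L_j'$, and the claim follows. So $f_0(p,x)=0$ identically in $\varepsilon$.

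For nonempty $J\subset\{1,\dots,d\}$, let $w_J$ be the Taylor coefficient of $\prod_{l\in J}\varepsilon_l$ in $w$. The corresponding coefficient in the equations $L_j'x_j=0$ reads

$$Mw_J+(\text{terms without }w)+(\text{terms involving }w_{J'},\ J'\subsetneq J)=0.$$

The fixed matrix $M$ is block triangular with invertible diagonal blocks. The terms without $w$ are sums of sections in $(\xi_l)_{l\in J}$. By induction on $|J|$, the last group consists of products of at least two sections, and the coordinates of $w_J$ are combinations of both kinds of term, with coefficients not depending on $\xi$.

For $J=\{1,\dots,d\}$, the terms without $w$ are multiples of $A_1(\xi),\dots,A_t(\xi)$. The same coefficient in $f_0=0$ expresses $(d-k)!\,A_0(\xi)$ as a linear function of $w_J$ plus products of sections. $\square$

For a kernel $\psi$ of degree $k\ge2$ and signed measures $\mu_{jl}$, $j\le k$, $l\le r$, the *array* of $\psi$ is

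$$T=\big(\psi(\mu_{1l_1},\dots,\mu_{kl_k})\big)_{l_1,\dots,l_k\le r}.\tag{A.3}$$

Let $I_r$ be the array with entries $1_{\{l_1=\dots=l_k\}}$. The measures *isolate* a member of a family if its array is $I_r$ and the arrays of the other members vanish. Call $T$ *singular* if $T(z,\dots,z,\cdot)=0$ for some nonzero $z\in\mathbb C^r$. The singular arrays form a closed algebraic cone, which does not contain $I_r$.

**LEMMA A.3.** *Let $\psi_1,\dots,\psi_t$ be kernels of degree $k\ge2$, and let $X_{jl}$, $j\le k$, $l\ge0$, be i.i.d. with distribution $P\in\mathcal P$. Consider measures $\mu_{jl}$ of two types: those with bounded $P_0$-densities, and those finitely supported on $X_{j0},X_{j1},\dots$. Assertions about the second type hold almost surely.*

(i) *If a kernel is a sum of fewer than $r$ products, then all its arrays of size $r$, of either type, are singular.*

(ii) *If the family is free, then for every $r$ each member is isolated by measures of total mass zero, of either type. For integer-valued kernels, the measures of the second type may be given rational weights.*

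(iii) *If the kernels are integer-valued and not free, then a nontrivial rational combination of them is a.e. a rational combination of products of at least two kernels whose variables partition the $k$ arguments. Each factor is either the constant $1$ or a $\psi_j$ with some arguments fixed at points of $\mathcal X$.*

**PROOF.** For (i), select from each product the factor that does not involve the last argument. Its array, evaluated at $(z,\dots,z)$, is a homogeneous polynomial of positive degree in $z$. Fewer than $r$ such polynomials have a common nonzero root in $\mathbb C^r$.

For (ii), add one $k$-tuple of measures at a time. We require the following to vanish on the new tuple:

- the total masses;
- the kernels other than the member $\psi_i$ being isolated;
- all entries of all arrays that mix new and old measures.

If $\psi_i$ can be made nonzero under these constraints, normalize it to $1$ and continue. Otherwise Lemma A.2, with $d=k$, expresses $\psi_i$ through the other kernels and products of sections. For bounded densities, this identity of multilinear forms is an a.e. identity of kernels, which contradicts freeness.

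For finitely supported measures, work with their sequences of weights, over $\mathbb Q$ in the integer-valued case and over $\mathbb R$ otherwise. The sections obtained involve only points $X_{jl}$ with $l\le M$, for some $M$. By Fubini's theorem they a.s. have all moments. Given these points, the possible relations lie in a finite-dimensional space of functions. Almost surely, any member of that space which vanishes at all the i.i.d. points $(X_{1l},\dots,X_{kl})$, $l>M$, vanishes a.e. Apart from a null event, a failure of the construction therefore yields an a.e. relation, which over $\mathbb Q$ has the form stated in (iii). This proves (ii).

Finally, suppose that integer-valued kernels satisfy no relation of the form in (iii). Then the construction over $\mathbb Q$ succeeds a.s. for all $i$ and $r$. A real combination with $c_i\ne0$ has the arrays $c_iI_r$ for all $r$, so by (i) it is not decomposable. The family is thus free, which proves (iii). $\square$
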